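# A BINOMIAL WINDOW FOR FINITE RATE OF INNOVATION SAMPLING IN THE SAFT DOMAIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Finite-rate-of-innovation (FRI) sampling theory recovers Dirac impulses from a few low-pass samples. Bhandari and Eldar extended it to the Special Affine Fourier Transform (SAFT). We give a short proof of their theorem that uses only Lagrange's interpolation formula: binomially weighted sums of the demodulated samples are moments of the signal. For known SAFT parameters with $b\neq0$, we show that $N$ noiseless samples with step $\Delta$ determine a stream of at most $K$ Diracs in $[0,T]$, provided that $N\ge T/\Delta+1$ and $N\ge 2K$. The last condition is necessary, and it follows from the hypotheses used in the original proof. That proof works with a periodized signal. For this variant, with Diracs in $[0,T)$ and $N\ge T/\Delta+1$, we show that recovery holds when $T/\Delta>2K$ and fails when $T/\Delta=2K$.

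***Index Terms***— Finite rate of innovation, Lagrange interpolation, moments, sampling, special affine Fourier transform.

## 1. INTRODUCTION

Shannon's theorem [1] rebuilds a bandlimited function from infinitely many uniform samples. A stream of Diracs,

$$s(t)=\sum_k\mu_k\,\delta(t-t_k),\qquad \mu_k\in\mathbb C,\quad t_k\in\mathbb R\ \text{distinct},\tag{1}$$

is not bandlimited, but if it has $K$ terms it has only $2K$ parameters. This raises two questions.

**Q. 1** Do finitely many low-pass samples determine $s$?

**Q. 2** Does the answer change if "low-pass" refers to a transform other than Fourier's?

Vetterli, Marziliano and Blu [2] answered the first question for periodic and for finite streams. Their treatment of finite streams with the sinc kernel is the closest earlier argument to ours. It writes the samples as values of a rational function, clears the denominator, removes the numerator by finite differences, and solves linear systems for the denominator and the weights. The rational form degenerates when a Dirac lies on the sampling grid. In a related problem, Petz, Plonka and Derevianko [3] handle such terms in a separate step. Dragotti, Vetterli and Blu [4] instead use compactly supported kernels that reproduce polynomials, so that the samples yield moments.

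The second question was studied for the fractional Fourier transform in [5], and by Bhandari and Eldar [6, 7] for the SAFT of Abe and Sheridan [8]. Theorem 1 of [6] states that $N\ge T/\Delta+1$ samples characterize a stream located in $[0,T]$. Its proof constructs a SAFT series, filters the series, inverts a Vandermonde matrix, and appeals to the annihilating filter method.

Two points about that theorem need care.

- Its statement does not relate $N$ to $K$, although its proof assumes $\lfloor T/2\Delta\rfloor\ge K$. Without some such relation the statement is false. We assume only $N\ge2K$, which is weaker and is necessary.
- Its statement concerns the finite stream (1), but the series in its proof represents a periodic extension, which has different samples. We prove the theorem for the finite stream in Section 3.3 and treat the periodic model in Section 3.4.

In this paper, we use the fact that $N$ shifts of the sinc kernel reproduce all polynomials of degree less than $N$, up to one fixed factor. A single test polynomial then isolates each Dirac. The proof needs no series, no elimination and no rank computation, and it treats Diracs on and off the grid alike.

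The ingredients are known. The identity of Section 3.1 is the equivalence between Lagrange interpolators and binomially windowed sinc functions from fractional delay filter design [9, 10]; for the constant polynomial, see also [11]. The use of moments follows [4], and the recovery step is Prony's method [12]. Our contribution is to combine them into a short proof, and we prove each of them below.

## 2. THE SAFT SETTING

The SAFT is specified by parameters $\mathbf\Lambda_{\mathsf S}=(a,b,c,d,p,q)$ with $ad-bc=1$. They are known, and they may be complex. We assume $b\ne0$, since otherwise the filter in [6] is undefined. Put

$$K_b=\frac{e^{\jmath dp^2/2b}}{\sqrt{\jmath2\pi b}}\neq0,\qquad \mathcal Q(t)=\frac{at^2+2pt}{2b}.$$

### 2.1. SAFT Convolution

**Definition 1 (SAFT Convolution [6, 13]).** With $*$ denoting ordinary convolution,

$$(f*_{\mathbf\Lambda_{\mathsf S}}g)(t)=K_b\,e^{-\jmath at^2/2b}\left(f(t)e^{\jmath at^2/2b}*g(t)e^{\jmath at^2/2b}\right).\tag{2}$$

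No other property of the SAFT is needed.

### 2.2. Low-Pass Samples

Let $\Delta>0$ be the sampling step and let $\operatorname{sinc}(x)=\sin(\pi x)/(\pi x)$. The low-pass filter of [6] is $\varphi_{\mathsf{LP}}(t)=\Delta^{-1}e^{-\jmath\mathcal Q(t)}\operatorname{sinc}(t/\Delta)$, and the data are

$$y(n\Delta)=(s*_{\mathbf\Lambda_{\mathsf S}}\varphi_{\mathsf{LP}})(n\Delta),\qquad n=0,\dots,N-1.\tag{3}$$

Substituting (1) into (2) gives

$$y(t)=\frac{K_b}{\Delta}\,e^{-\jmath at^2/2b}\sum_k\mu_k\,e^{\jmath at_k^2/2b}\,e^{-\jmath p(t-t_k)/b}\operatorname{sinc}\Big(\frac{t-t_k}{\Delta}\Big).$$

Set $x_k=t_k/\Delta$ and $c_k=\mu_ke^{\jmath\mathcal Q(t_k)}$. Demodulating as in [5, 6], we obtain

$$g_n:=\frac{\Delta}{K_b}\,e^{\jmath\mathcal Q(n\Delta)}\,y(n\Delta)=\sum_kc_k\operatorname{sinc}(x_k-n).\tag{4}$$

## 3. SAMPLING FINITE STREAMS OF DIRACS

### 3.1. The Binomial Window

Define

$$w(x)=\frac{(N-1)!\,\sin\pi x}{\pi x\,(1-x)(2-x)\cdots(N-1-x)},$$

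extended by continuity to $n=0,\dots,N-1$, where $w(n)=\binom{N-1}{n}$. The denominator cancels $N$ of the simple zeros of the sine. Hence **$w$ vanishes exactly at the integers outside $\{0,\dots,N-1\}$.**

**Lemma 1.** *For every polynomial $P$ of degree less than $N$ and every real $x$,*

$$\sum_{n=0}^{N-1}w(n)P(n)\operatorname{sinc}(x-n)=w(x)P(x).\tag{5}$$

*Proof.* Let $\ell_n(x)=\prod_{m\ne n}\frac{x-m}{n-m}$ be the Lagrange polynomials of the nodes $0,\dots,N-1$. The functions $w(n)\operatorname{sinc}(x-n)$ and $w(x)\ell_n(x)$ are both constant multiples of $\sin(\pi x)/(x-n)$, and both equal $w(n)$ at $x=n$. So they coincide. Multiply by $P(n)$, sum over $n$, and use $\sum_nP(n)\ell_n=P$. ∎

### 3.2. Moments of Sparse Signals

By (4) and (5), every finite stream (1) satisfies

$$\boxed{\ \mathcal L(P):=\sum_{n=0}^{N-1}w(n)P(n)\,g_n=\sum_kc_k\,w(x_k)\,P(x_k),\qquad\deg P<N.\ }\tag{6}$$

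The first sum is computed from the samples. The second is a moment of the unknown signal.

### 3.3. Sampling and Reconstruction

Call a location $t$ *visible* if $w(t/\Delta)\ne0$. Thus every real number is visible except the grid points $m\Delta$ with $m\notin\{0,\dots,N-1\}$.

**Theorem 1 (FRI Sampling in the SAFT Domain).** *Let $\mathbf\Lambda_{\mathsf S}$ be known, with $b\neq0$, and let $\Delta>0$ and $N\ge2K$. Then the samples (3) determine $s$ among all streams of at most $K$ Diracs at visible locations. In particular, if also $N\ge T/\Delta+1$, they determine $s$ among all streams of at most $K$ Diracs in $[0,T]$.*

*Proof.* Suppose that two such streams have the same samples. Their difference is a stream (1) with at most $2K\le N$ visible locations, and all its $g_n$ are zero. Fix one of its indices $k$ and take

$$P_k(x)=\prod_{i\ne k}(x-x_i),$$

which has degree less than $N$. Then (6) reads $0=c_k\,w(x_k)\,P_k(x_k)$. The last two factors are nonzero, so $c_k=0$ and hence $\mu_k=0$. Since $k$ was arbitrary, the two streams are equal.

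Finally, if $N\ge T/\Delta+1$, then $[0,T]\subseteq[0,(N-1)\Delta]$, and every point of this interval is visible. ∎

The hypotheses used in [6], namely $N\ge T/\Delta+1$ and $\lfloor T/2\Delta\rfloor\ge K$, give $N\ge2K+1$. Theorem 1 therefore contains the result stated there, and the proof is complete.

**Reconstruction.** Identity (6) also gives an explicit procedure. Write $s$ with nonzero weights, and let $P_k$ now be formed from its own locations, so that $\deg P_k<K$. For an unknown polynomial $R$ of degree at most $K$, consider the linear equations

$$\mathcal L(x^iR)=0,\qquad i=0,\dots,K-1.\tag{7}$$

All degrees here are at most $2K-1<N$, so (6) applies. If $R$ vanishes at every $x_k$, then (7) holds. Conversely, (7) implies

$$0=\mathcal L(P_kR)=c_k\,w(x_k)\,P_k(x_k)\,R(x_k),$$

so $R(x_k)=0$ for every $k$. The monic solution of least degree is therefore $\prod_k(x-x_k)$. Its roots give the locations, and (6) gives the weights:

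$$t_k=\Delta x_k,\qquad\mu_k=e^{-\jmath\mathcal Q(t_k)}\,\frac{\mathcal L(P_k)}{w(x_k)P_k(x_k)}.$$

For example, one Dirac and two samples give $t_0=\Delta g_1/(g_0+g_1)$. For $N=2K$, the equations (7) are equivalent to the finite difference equations in the method of [2]. Both say that $(-1)^nR(n)g_n$ agrees with a polynomial in $n$ of degree less than $K$.

**Remark (Sharpness).** Neither visibility nor $N\ge2K$ can be dropped. By (4), a Dirac at an invisible location contributes zero to every sample. If $N<2K$, choose any $2K$ distinct points of $[0,T]$, where $T>0$. The $N$ homogeneous equations $g_n=0$ in the $2K$ weights have a nonzero solution. Moving $K$ of the terms to the other side gives two different streams of at most $K$ Diracs with the same samples. In particular, $N\ge T/\Delta+1$ alone is not sufficient.

**Remark (Special Cases).** The transform enters only through the nonzero factors $K_b$ and $e^{\jmath\mathcal Q}$. Theorem 1 thus covers every transform in [6, Table 1] with $b\ne0$, including the Fourier, fractional Fourier, Fresnel and Laplace transforms.

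### 3.4. The Periodized Model

The proof in [6] expands $s(t)e^{\jmath\mathcal Q(t)}$ in a Fourier series of period $T$ before filtering. Up to a known constant, it therefore replaces (4) by [6, Eq. (23)]:

$$\tilde g_n=\sum_{|m|\le M}\hat h[m]\,\zeta_m^{\,n},\qquad\hat h[m]=\sum_kc_k\,u_k^m,\tag{8}$$

where $M=\lfloor T/2\Delta\rfloor$, $\zeta_m=e^{\jmath2\pi m\Delta/T}$ and $u_k=e^{-\jmath2\pi t_k/T}$. These are samples of a periodic function, whereas (4) samples a decaying one. Test polynomials settle this model too, over the whole range $T/\Delta\ge2K$ considered in [6].

**Theorem 2 (Periodized Samples).** *Let $\mathbf\Lambda_{\mathsf S}$ be known, with $b\ne0$, and let $K\ge1$, $\Delta>0$ and $N\ge T/\Delta+1$. If $T/\Delta>2K$, then $\tilde g_0,\dots,\tilde g_{N-1}$ determine $s$ among all streams of at most $K$ Diracs in $[0,T)$. If $T/\Delta=2K$, this fails for every $N$.*

*Proof.* Let $T/\Delta>2K$ and fix $m$ with $|m|\le K\le M$. Every $m'\ne m$ with $|m'|\le M$ satisfies $0<|m-m'|\le K+M<T/\Delta$, so $\zeta_{m'}\ne\zeta_m$. The polynomial

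$$A(z)=\prod_{|m'|\le M,\ m'\ne m}(z-\zeta_{m'})=\sum_nA_nz^n$$

has degree $2M<N$, and (8) gives $\sum_nA_n\tilde g_n=\hat h[m]A(\zeta_m)$ with $A(\zeta_m)\ne0$. So the samples determine $\hat h[-K],\dots,\hat h[K]$. By linearity, they determine $\sum_kc_ku_k^{-K}P(u_k)$ whenever $\deg P\le2K$.

This is (6), with $u_k$ in place of $x_k$ and the nonzero number $u_k^{-K}$ in place of $w(x_k)$. Since $t\mapsto e^{-\jmath2\pi t/T}$ is injective on $[0,T)$, the uniqueness argument and the reconstruction of Section 3.3 apply.

Now let $T/\Delta=2K$. Take $t_k=(k+\tfrac12)\Delta$ and $c_k=(-1)^k$ for $k=0,\dots,2K-1$. Then

$$\hat h[m]=e^{-\jmath\pi m/2K}\sum_{k=0}^{2K-1}\big(-e^{-\jmath\pi m/K}\big)^k.$$

This is $0$ for $|m|<K$ and $\mp2K\jmath$ for $m=\pm K$. Since $\zeta_K=\zeta_{-K}=-1$, every $\tilde g_n$ vanishes. The terms with even $k$, and the negatives of those with odd $k$, are thus two different streams of $K$ Diracs with the same samples. ∎

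The failure occurs because the Vandermonde matrix inverted in [6] has two equal columns when $T/\Delta$ is an even integer. Theorem 1, which concerns the samples (3) themselves, has no such exception.

## 4. CONCLUSION

The FRI sampling theorem for the SAFT follows from one identity. After demodulation, a binomial window turns the samples into moments, and a polynomial vanishing at all locations but one isolates each Dirac. For $b\neq0$, this recovers up to $K$ Diracs at visible locations from $2K$ samples, which is the least possible number. The condition $N\ge T/\Delta+1$ serves only to make all of $[0,T]$ visible. All results concern exact samples, and we make no claim about stability under noise.
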